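# Linearization of Multiple Manifolds via Rate Reduction Games: A Sharp Precision Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate reduction is meant to map nonlinear data manifolds to orthogonal linear subspaces of the same dimensions. Existing guarantees either assume linear data or impose the dimensions as rank constraints. We study the closed-loop transcription (CTRL) game over all nonlinear encoders that do not stretch the data. For intrinsically flat manifolds and an explicit range of coding precisions, every equilibrium unrolls the classes isometrically onto orthogonal subspaces. Their dimensions equal the intrinsic dimensions, which neither player is told. For isotropic classes of small weight the upper end of this range is sharp, and beyond it the features spread into extra dimensions. The critical signal-to-noise ratio is $1$ for Gaussian classes. It lies between $1/7$ and a universal constant for all isotropic log-concave classes, in every dimension. This rests on a new dimension-free inequality: a contraction that nearly preserves the variance of a log-concave law is nearly affine. With a norm penalty, exact recovery of the dimensions extends to curved and noisy manifolds.

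## 1 Motivation and Context

Maximal coding rate reduction (Yu et al., 2020) and closed-loop transcription (Dai et al., 2022) aim at a *linear discriminative representation*. Each class starts on a nonlinear manifold and should end on its own subspace, orthogonal to the others and of the right dimension. Pai et al. (2022) proved that a sequential game achieves this when both the data and the encoder are linear. They left nonlinear manifolds open.

The linear theory cannot explain linearization, because a linear map cannot raise the dimension of a subspace. A nonlinear encoder can bend a manifold so that it spans more directions, and the coding rate rewards extra directions. Dai et al. (2022) observed that rate reduction tends to overestimate class dimensions, and that one has to preselect the feature dimension. So the basic question is whether the objective flattens a manifold at all.

We show that the answer depends on the coding precision. Let $\theta$ be the largest variance that a class contributes to any direction, divided by the quantization noise in that direction.

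- If the classes are Gaussians on arbitrarily bent flat manifolds and $\theta\le1$, then every equilibrium flattens them exactly. Other distributions are flattened in an explicit window of precisions (Theorem 4).
- For isotropic classes of small weight, flattening fails once $\theta$ exceeds a constant $\gamma(\nu)$ of the intrinsic distribution $\nu$. This matches the end of the window (Theorem 6).
- The constant equals $1$ for Gaussians and is of order one for every isotropic log-concave law (Theorem 5).
- Exact orthogonality and exact dimensions survive curvature and noise (Theorems 8 and 9).

The linear theory only asks that the precision be high enough. In the nonlinear setting it must also not be too high.

### 1.1 Related Works

**Rate reduction.** Yu et al. (2020) characterize optimal features under rank constraints supplied in advance. Wang et al. (2024) remove these constraints and treat the features as free variables. Their global optima have the largest possible total rank, whatever the data. Wang et al. (2026) prove local error bounds in the same model. Psenka et al. (2023) flatten manifolds by an explicit construction. To our knowledge, no earlier theorem shows that rate reduction itself flattens a nonlinear manifold or finds its dimension. We reuse the determinant inequality of Yu et al. and the game reduction of Pai et al.

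**Unfolding.** Maximum variance unfolding (Weinberger and Saul, 2006) maximizes total variance over nonexpansive maps. Arias-Castro and Pelletier (2013) prove that it recovers manifolds isometric to convex sets, and that it is robust to noise. We use their function class. Their objective is linear in the covariance, so a comparison of pairwise distances suffices and there is no threshold. Rate reduction is neither convex nor concave in the covariance, and can gain by trading variance for rank. Lawrence (2012) proposed a log-determinant variant of unfolding. The positive weights in our proof of Theorem 5(c) are a stress certificate in the sense of Connelly (1982).

**Log-concave measures.** Our log-concave result uses the variance bound for quadratic forms of Letwin (2026). The proof perturbs an extremal measure by linear tilts, the infinitesimal step of stochastic localization (Eldan, 2013). Variational arguments over log-concave measures also appear in Fradelizi and Guédon (2004) and Balasubramanian and Kasiviswanathan (2026).

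## 2 Preliminaries

### 2.1 Representation Learning

There are $k\ge2$ classes with positive weights $\pi_j$ summing to one. Class $j$ has law $\mu_j$, with full support in a Borel set $M_j\subseteq\mathbb R^{d_x}$. The sets $M_j$ are disjoint; intersections of measure zero can be deleted.

Each $M_j$ has a metric $\rho_j$ that induces its topology, with $\mathbb E\rho_j(x,x')^2<\infty$. A prime on a random variable denotes an independent copy. The main example is geodesic distance on a submanifold. Empirical measures are allowed.

A map is *nonexpansive* if it is 1-Lipschitz. For geodesic distance, this means that its Jacobian along the manifold has operator norm at most one. Such a map may pull apart points that are close in $\mathbb R^{d_x}$.

### 2.2 Rate Reduction

For an encoder $f:\mathbb R^{d_x}\to\mathbb R^{d_z}$, let $C_j(f)=\mathbb E_{\mu_j}[ff^\top]$. We parametrize the precision by $\alpha=d_z/\varepsilon^2$, the inverse quantization noise per coordinate. Define

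$$R(C)=\tfrac12\log\det(I+\alpha C),\qquad \Delta R(f)=R\Big(\sum_j\pi_jC_j(f)\Big)-\sum_j\pi_jR(C_j(f)),$$

$$\Delta R(C,\widehat C)=R\big(\tfrac12(C+\widehat C)\big)-\tfrac12R(C)-\tfrac12R(\widehat C).$$

By strict concavity, the last quantity is nonnegative and vanishes only when $C=\widehat C$.

An eigenvalue $t$ of $\alpha C_j$, in a class of weight $\pi$, will contribute through the function

$$\varphi_\pi(t)=\frac{\log(1+\pi t)}{\pi}-\log(1+t),\qquad \varphi_\pi'(t)=\frac1{1+\pi t}-\frac1{1+t}=\frac{1-\pi}{t^{-1}+1+\pi+\pi t}.$$

The derivative increases up to $t=\pi^{-1/2}$ and then decreases to zero. Hence $t\varphi_\pi'-\varphi_\pi$ increases from zero and then decreases to $-\infty$. So $\varphi_\pi(t)/t$ has a unique maximizer $t_-(\pi)>\pi^{-1/2}$, and its maximum is $s(\pi)=\varphi_\pi'(t_-)<1$.

For $\gamma>0$, define $t_+(\pi,\gamma)>t_-(\pi)$ by $(1+\gamma)\varphi_\pi'(t_+)=s(\pi)$. Then

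$$\pi t_-\to0\quad\text{and}\quad\pi t_+\to\gamma\qquad\text{as }\pi\to0.\tag{1}$$

Indeed, testing $t=\pi^{-1/2}$ shows that $s\to1$. Both limits then follow from the formula for $\varphi'_\pi$, since $t_\pm\to\infty$.

### 2.3 Rigidity

Let $u\sim\nu$ be centered in $\mathbb R^d$ with covariance $\Sigma\succ0$, and put $\xi=\Sigma^{-1/2}u$. Let $h$ be a centered nonexpansive map from $\operatorname{supp}\nu$ to any Euclidean space. Linear regression gives

$$h=A\xi+r,\qquad A=\mathbb E[h\xi^\top],\qquad H=\mathbb E[rr^\top],\qquad C_h:=\mathbb E[hh^\top]=AA^\top+H.$$

The *nonlinear variance* of $h$ is $N=\operatorname{tr}H$. Its *lost variance* is

$$D=\operatorname{tr}\Sigma-\operatorname{tr}C_h=\tfrac12\mathbb E\,\Gamma,\qquad\Gamma=|u-u'|^2-|h(u)-h(u')|^2\ge0.$$

Put $T=\Sigma-A^\top A$, so that $\operatorname{tr}T=D+N$.

If $D=0$, then $h$ preserves all distances on the support. Being centered, it also preserves inner products, so $h(u)=Uu$ with $U^\top U=I$.

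**Definition 1 (Rigidity).** The law $\nu$ is *$\gamma$-rigid* if

$$\operatorname{tr}(WT)\ge(1+\gamma)N$$

for every such $h$ and every matrix $I\preceq W\preceq(1+\gamma)I$ that is scalar on each eigenspace of $\Sigma$. Let $\gamma(\nu)$ be the supremum of such $\gamma\geq 0$.

Taking $W=I$ gives $D\ge\gamma N$: each unit of nonlinear variance costs $\gamma$ units of total variance. When $\nu$ is *isotropic*, meaning $\Sigma=\sigma^2I$, this inequality is equivalent to $\gamma$-rigidity.

### 2.4 Game Theoretic Formulation

The encoder chooses $f\in\mathcal F$, and the decoder answers with $g\in\mathcal G$. A pair $(f_\star,g_\star)$ is a *Stackelberg equilibrium* if $g_\star$ maximizes $u_{\rm dec}(f_\star,\cdot)$ and $f_\star$ maximizes

$$f\mapsto\inf\{u_{\rm enc}(f,g): g\in\arg\max u_{\rm dec}(f,\cdot)\}.$$

## 3 Multiple-Manifold Pursuit via the CTRL Framework

We keep the utilities of Pai et al. (2022), up to an optional penalty, and make the function classes nonlinear.

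**Definition 2 (CTRL-MMP Game).** Fix $\beta\ge0$. In the multiple-manifold pursuit game:

1. The encoder moves first. Its class $\mathcal F$ contains all Borel maps $f:\mathbb R^{d_x}\to\mathbb R^{d_z}$ that are nonexpansive on each $(M_j,\rho_j)$ and satisfy $\mathbb E_{\mu_j}f=0$. Its utility is $u_{\rm enc}=\mathcal Q(f)-u_{\rm dec}$, where
$$\mathcal Q(f)=\Delta R(f)-\tfrac{\alpha\beta}2\sum_j\pi_j\operatorname{tr}C_j(f).$$
2. The decoder moves second. Its class $\mathcal G$ contains all Borel maps $g:\mathbb R^{d_z}\to\mathbb R^{d_x}$. Its utility is
$$u_{\rm dec}(f,g)=-\sum_j\Delta R\big(C_j(f),C_j(f\circ g\circ f)\big),$$
read as $-\infty$ if a second moment is infinite.

Throughout this section, $\beta=0$.

**Assumption 3 (Assumptions in CTRL-MMP Games).**

1. *(Intrinsically flat classes.)* There are charts $u_j:M_j\to\mathbb R^{d_j}$ with $\rho_j(x,y)=|u_j(x)-u_j(y)|$. The law $\nu_j$ of $u_j(x)$ is centered, with covariance $\Sigma_j\succ0$.
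2. *(Enough features.)* $d_z\ge\sum_jd_j$.
3. *(Moderate precision.)* Each class satisfies one of the following:
   - $\nu_j$ is Gaussian and $\pi_j\alpha\lambda_{\max}(\Sigma_j)\le1$; or
   - $\nu_j$ is $\gamma_j$-rigid for some $\gamma_j>0$, and the spectrum of $\alpha\Sigma_j$ lies in $[t_-(\pi_j),t_+(\pi_j,\gamma_j))$.

The first condition holds for any convex set that is bent without stretching, such as an open curve or a Swiss roll. It puts no limit on extrinsic curvature or on how the classes intertwine. The game does not refer to the charts or to the dimensions $d_j$.

**Theorem 4 (Stackelberg Equilibria of CTRL-MMP Games).** Under Assumption 3, equilibria exist. The equilibrium encoders are exactly the maps with

$$f_\star=U_ju_j\ \text{ on }M_j,\qquad U_j^\top U_j=I_{d_j},\qquad U_i^\top U_j=0\quad(i\ne j).$$

In particular:

(a) *(Linearizing encoder.)* $f_\star$ maps $M_j$ isometrically onto a spanning subset of a subspace of dimension exactly $d_j$.

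(b) *(Discriminative encoder.)* These subspaces are pairwise orthogonal.

(c) *(Consistent decoding.)* Every equilibrium satisfies $C_j(f_\star\circ g_\star\circ f_\star)=U_j\Sigma_jU_j^\top$. Some equilibrium decoder inverts $f_\star$ at every data point with nonzero feature. For a Gaussian class, this decoder maps $\mathcal N(0,C_j(f_\star))$ exactly to $\mu_j$.

For Gaussian classes, any sufficiently coarse precision works, whatever the weights and covariances. To apply the theorem to other classes we need their rigidity constants.

Following Tarpey and Flury (1996), we say that $\nu$ has *self-consistent principal subspaces* if $\mathbb E[Pu\mid(I-P)u]=0$ for each eigenprojection $P$ of $\Sigma$. This holds for every isotropic law. It also holds for elliptical laws, for laws with independent coordinates, and for laws invariant under coordinate sign changes.

**Theorem 5 (Rigidity Constants).**

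(a) For every log-concave $\nu$, in every dimension, and every centered nonexpansive $h$,
$$\min_{\ell\ \rm affine}\mathbb E|h(u)-\ell(u)|^2\le7\,\big(\mathbb E|u|^2-\mathbb E|h(u)|^2\big).$$
For Gaussian $\nu$, the constant $7$ can be replaced by $1$.

(b) A log-concave law with self-consistent principal subspaces is $\frac17$-rigid. Every Gaussian is $1$-rigid.

(c) Any law with $|\xi|\le B$ almost surely is $B^{-2}$-rigid. This covers every finite sample with $\Sigma\succ0$.

(d) Isotropic Gaussians have $\gamma(\nu)=1$. Isotropic log-concave laws have $\frac17\le\gamma(\nu)\le c_0$, for a universal constant $c_0$.

Consider an isotropic class, and put $\theta=\pi\alpha\sigma^2$. By (1), if $0<\theta<\gamma(\nu)$ is fixed, the class meets the precision condition once its weight is small. The next theorem shows that $\gamma(\nu)$ is the true threshold.

**Theorem 6 (Sharpness).** In (a) and (b), $\nu$ has covariance $\sigma^2I_d$.

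(a) Let class 1 be flat with chart law $\nu$, and fix $\theta>\gamma(\nu)$. There is $\pi_0=\pi_0(\nu,\theta)>0$ with the following property. If $\pi_1<\pi_0$ and $\pi_1\alpha\sigma^2=\theta$, then for all large $d_z$, with $\alpha$ held fixed, every equilibrium has $\operatorname{rank}C_1(f_\star)>d$.

(b) For a single manifold, isometries maximize the coding rate $R(C_h)$ over centered nonexpansive maps into Euclidean spaces if and only if $\alpha\sigma^2\le\gamma(\nu)$.

(c) Fix $d_z$, and suppose that a class of smallest weight has infinite support. For all large $\alpha$, the features of every equilibrium span all of $\mathbb R^{d_z}$.

The proofs are in the appendix.

## 4 Generalization to Curved and Noisy Manifolds

A curved manifold has no isometric flattening, but we can still ask that it land in a subspace of the right dimension. For this we take $\beta>0$, which is a norm penalty as in Wang et al. (2024). Since $\varphi_\pi'(0)=0$, any positive penalty makes a sufficiently weak extra direction unprofitable.

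**Assumption 7 (Nearly Flat Classes).** We have $d_z\ge\sum_jd_j$. For each $j$ there is a map $u_j:M_j\to\mathbb R^{d_j}$ such that

$$|u_j(x)-u_j(y)|^2\le\rho_j(x,y)^2\le(1+\delta)^2|u_j(x)-u_j(y)|^2+2\delta^2\operatorname{tr}\Sigma_j.$$

Its law $\nu_j$ is centered, has covariance $\Sigma_j\succ0$ and finite fourth moments, and satisfies the second alternative of Assumption 3.3.

The factor $1+\delta$ allows intrinsic curvature. The additive term allows bounded noise in any number of extra directions, since $u_j$ need not be injective. The precision condition makes the following margin positive:

$$a_j=\frac{(1+\gamma_j)\,\varphi_{\pi_j}'(\alpha\lambda_{\max}(\Sigma_j))-s(\pi_j)}{\gamma_j}\in(0,1).$$

**Theorem 8 (Exact Dimensions under Curvature and Noise).** Let $0<\beta<\min_ja_j$. There is $\delta_0>0$, depending only on $\alpha$, $\beta$ and the $(\nu_j,\gamma_j,\pi_j)$, with the following property. If Assumption 7 holds with $\delta\le\delta_0$, then equilibria exist, and each one satisfies:

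(a) $f_\star(M_j)$ spans a subspace of dimension exactly $d_j$;

(b) these subspaces are pairwise orthogonal;

(c) $0\le\mathbb E_{\mu_j}\big[\rho_j(x,x')^2-|f_\star(x)-f_\star(x')|^2\big]\le 40\,\delta\operatorname{tr}\Sigma_j/(a_j-\beta)$.

For Gaussian charts, the distortion need not be small.

**Theorem 9 (Distortion up to $\sqrt2$).** Let $\pi_j=1/k$ and $d_z\ge\sum_jd_j$. Suppose that

$$|u_j(x)-u_j(y)|\le\rho_j(x,y)\le L|u_j(x)-u_j(y)|,\qquad u_j(x)\sim\mathcal N(0,\Sigma_j),$$

where $\lambda I\preceq\Sigma_j\preceq\Lambda I$ and $L^2\Lambda<2\lambda$. Then there are $\alpha,\beta>0$, depending only on $k,L,\lambda,\Lambda$, for which equilibria exist and each one satisfies:

(a) $C_j(f_\star)=\lambda P_j$, where the $P_j$ are orthogonal projections of rank $d_j$ with pairwise orthogonal ranges;

(b) in each direction in the range of $P_j$, linear regression on $u_j$ explains at least a fraction $2-L^2\Lambda/\lambda$ of the feature variance.

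This covers classes $x=G_j(u)$ in any dimension, where $u$ is standard Gaussian and $G_j$ is any smooth embedding whose Jacobian has singular values in $[1,L]$, with $L<\sqrt2$.

## 5 Conclusion

Over nonexpansive encoders, rate reduction does linearize manifolds and recover their dimensions, provided the precision is moderate. At high precision the same objective inflates the dimension. For isotropic log-concave classes of small weight, the transition occurs at a signal-to-noise ratio of order one, independently of dimension.

The results have four main limits:

- They describe equilibria, and say nothing about the convergence of training.
- The threshold is exact for one manifold, but for several classes it is exact only in the limit of small weight.
- For non-Gaussian classes, the window bounds the condition number of $\Sigma_j$ by $t_+/t_-$. This bound tends to infinity as $\pi_j\to0$.
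- Manifolds far from every Euclidean chart are not covered.

## References

- E. Arias-Castro and B. Pelletier. On the convergence of maximum variance unfolding. *JMLR* 14, 2013.
- K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
- C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
- R. Connelly. Rigidity and energy. *Invent. Math.* 66, 1982.
- X. Dai et al. CTRL: Closed-loop transcription to an LDR via minimaxing rate reduction. *Entropy* 24, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23, 2013.
- M. Fradelizi and O. Guédon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.* 31, 2004.
- N. Lawrence. A unifying probabilistic perspective for spectral dimensionality reduction. *JMLR* 13, 2012.
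- B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30, 2007.
- D. Pai, M. Psenka, C.-Y. Chiu, M. Wu, E. Dobriban and Y. Ma. Pursuit of a discriminative representation for multiple subspaces via sequential games. arXiv:2206.09120, 2022.
- M. Psenka, D. Pai, V. Raman, S. Sastry and Y. Ma. Representation learning via manifold flattening and reconstruction. arXiv:2305.01777, 2023.
- T. Tarpey and B. Flury. Self-consistency: a fundamental concept in statistics. *Statist. Sci.* 11, 1996.
- P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu and Y. Ma. A global geometric analysis of maximal coding rate reduction. *ICML*, 2024.
- P. Wang, P. Chen, H. Liu and R. Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072, 2026.
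- K. Weinberger and L. Saul. Unsupervised learning of image manifolds by semidefinite programming. *IJCV* 70, 2006.
- Y. Yu, K. H. R. Chan, C. You, C. Song and Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*, 2020.

# Appendix

Appendices A, B and C prove Theorems 4, 5 and 6. Appendix D proves Theorems 8 and 9.

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. We also use these standard facts about $C\mapsto\operatorname{tr}\psi(C)$ on positive semidefinite matrices:

- It is monotone, strictly monotone, convex or concave whenever $\psi$ is.
- It is $c$-Lipschitz in nuclear norm if $\psi$ is $c$-Lipschitz.
- If $\psi(0)=0$, then $\operatorname{tr}\psi(AA^\top)=\operatorname{tr}\psi(A^\top A)$.

## A Proof of Theorem 4

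We first reduce the game to one optimization problem per class. We then solve that problem under each precision condition.

Let $\mathcal F_j$ be the set of centered nonexpansive maps $M_j\to\mathbb R^{d_z}$, and define

$$q_j(f)=\operatorname{tr}\varphi_{\pi_j}(\alpha C_j(f))-\alpha\beta\operatorname{tr}C_j(f).$$

**Lemma A.1.** The functions $\mathcal Q$ and $q_j$ attain their maxima. Equilibria exist. They are exactly the pairs $(f,g)$ where $f$ maximizes $\mathcal Q$ and $C_j(f\circ g\circ f)=C_j(f)$ for all $j$.

*Proof.* Every $f\in\mathcal F_j$ satisfies $|f(x)|\le\mathbb E_{x'}\rho_j(x,x')$, and this bound is square integrable. By equicontinuity and separability, each sequence in $\mathcal F_j$ has a pointwise convergent subsequence. Dominated convergence gives convergence in $L^2(\mu_j)$, so the maxima are attained.

By the Jankov–von Neumann selection theorem, a Borel map $f$ has a universally measurable right inverse on its image. Changing it on a null set gives a Borel $g$ with $f\circ g\circ f=f$ almost everywhere under each $\mu_j$. So the decoder can always reach utility zero. Its best responses are exactly those that match all the $C_j$, and against any of them the encoder receives $\mathcal Q(f)$. ∎

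**Lemma A.2.** We have $2\mathcal Q(f)\le\sum_j\pi_jq_j(f)$, with equality exactly when the $C_j(f)$ have pairwise orthogonal ranges.

Suppose further that each $q_j$ has a maximizer whose covariance has rank $d_j$, and that $\sum_jd_j\le d_z$. Then $f$ maximizes $\mathcal Q$ if and only if it maximizes every $q_j$ and the ranges are orthogonal.

*Proof.* Let $Z=[Z_1,\dots,Z_k]$ with $Z_j=(\alpha\pi_jC_j)^{1/2}$. Fischer's inequality gives

$$\det(I+ZZ^\top)=\det(I+Z^\top Z)\le\prod_j\det(I+\alpha\pi_jC_j),$$

with equality exactly when $Z_iZ_j=0$ for all $i\ne j$. This is the first claim. For the second, rotate the classwise maximizers into orthogonal subspaces. The resulting encoder attains the upper bound $\sum_j\pi_j\max q_j$. ∎

The next two lemmas use the notation of Section 2.3.

**Lemma A.3.** Let $\nu$ be $\gamma$-rigid with $\gamma>0$. Let $\psi$ be concave, nondecreasing and $C^1$, with $\psi(0)=0$. Put $s=\psi'(0)$, $w=\psi'(\alpha\lambda_{\max}(\Sigma))$ and $a=((1+\gamma)w-s)/\gamma$. Then

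$$\operatorname{tr}\psi(\alpha C_h)\le\operatorname{tr}\psi(\alpha\Sigma)-a\alpha D.$$

*Proof.* The matrix $G=\psi'(\alpha\Sigma)$ has spectrum in $[w,s]$. Put $b=(s-w)/\gamma$, so that $a+b=w$ and $a+b(1+\gamma)=s$. Then $G=aI+bW$ for some $W$ allowed in Definition 1. Hence

$$\operatorname{tr}(GT)\ge a(D+N)+b(1+\gamma)N=aD+sN.$$

Since $\psi$ is $s$-Lipschitz and concave,

$$\operatorname{tr}\psi(\alpha C_h)\le\operatorname{tr}\psi(\alpha A^\top A)+\alpha sN\le\operatorname{tr}\psi(\alpha\Sigma)-\alpha\operatorname{tr}(GT)+\alpha sN.$$

Combining the two displays proves the lemma. ∎

Apply this to the function $\psi$ that equals $s(\pi)t$ on $[0,t_-]$ and $\varphi_\pi$ afterwards. It is a concave $C^1$ majorant of $\varphi_\pi$. If the spectrum of $\alpha\Sigma$ lies in $[t_-,t_+)$, then $a>0$ and

$$\operatorname{tr}\varphi_\pi(\alpha C_h)\le\operatorname{tr}\varphi_\pi(\alpha\Sigma)-a\alpha D.\tag{2}$$

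Now let $\nu$ be Gaussian, and let $h$ be any centered Lipschitz map, with Jacobian $J$. Integration by parts gives $A=(\mathbb EJ)\Sigma^{1/2}$. For a vector $e$, expand $e^\top h$ into Hermite components $h_n$ of degree $n$ in $\xi$. Then

$$\mathbb E|\Sigma^{1/2}J^\top e|^2=\sum_nn\,\mathbb Eh_n^2\ge|A^\top e|^2+2e^\top He.$$

In matrix form,

$$AA^\top+2H\preceq\mathbb E[J\Sigma J^\top].\tag{3}$$

**Lemma A.4.** If $\nu$ is Gaussian and $\pi\alpha\lambda_{\max}(\Sigma)\le1$, then $\operatorname{tr}\varphi_\pi(\alpha C_h)\le\operatorname{tr}\varphi_\pi(\alpha\Sigma)$, with equality only if $D=0$.

*Proof.* Rescale so that $\alpha=1$. Write $\varphi=\varphi_\pi$ and $\tau=\lambda_{\max}(\Sigma)\le1/\pi$. On $[0,\tau]$, define $\chi$ by $\chi(0)=0$ and $\chi'=\min\{\varphi',\varphi'(\tau)\}$. Since $\varphi'$ is unimodal, $\chi$ is convex and increasing. Also $\varphi-\chi$ is nondecreasing.

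The function $2\chi-\varphi$ is strictly increasing. If $\tau\le\pi^{-1/2}$, this holds because $\chi=\varphi$. Otherwise it follows from

$$2\varphi'(\tau)\ge2\varphi'(1/\pi)=\frac{1-\pi}{1+\pi}>\frac{1-\pi}{(1+\sqrt\pi)^2}=\max\varphi'.$$

By (3) and $\|J\|\le1$, all matrices below have spectrum in $[0,\tau]$. The matrix $C_h$ is the midpoint of $AA^\top$ and $AA^\top+2H$. Therefore

$$\begin{aligned}\operatorname{tr}\varphi(C_h)&=2\operatorname{tr}\chi(C_h)-\operatorname{tr}(2\chi-\varphi)(C_h)\\&\le\operatorname{tr}\chi(AA^\top+2H)+\operatorname{tr}\chi(AA^\top)-\operatorname{tr}(2\chi-\varphi)(AA^\top)\\&\le\mathbb E\operatorname{tr}\chi(J\Sigma J^\top)+\operatorname{tr}(\varphi-\chi)(A^\top A)\\&\le\operatorname{tr}\chi(\Sigma)+\operatorname{tr}(\varphi-\chi)(\Sigma)=\operatorname{tr}\varphi(\Sigma).\end{aligned}$$

The second inequality uses (3) and Jensen's inequality. The third uses $\Sigma^{1/2}J^\top J\Sigma^{1/2}\preceq\Sigma$ and $A^\top A\preceq\Sigma$.

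The first inequality is strict unless $H=0$. If $H=0$, equality forces $A^\top A=\Sigma$, since $\varphi$ is strictly increasing. Then $D=0$. ∎

*Proof of Theorem 4.* Each $f\in\mathcal F_j$ has the form $h\circ u_j$, where $h$ is nonexpansive and extends by continuity to $\operatorname{supp}\nu_j$. By (2) or Lemma A.4, the maximizers of $q_j$ are exactly the maps with $D=0$. These are the maps $U_ju_j$ with $U_j^\top U_j=I$. Lemmas A.1 and A.2 now give the characterization, parts (a) and (b), and the covariance identity in (c).

On the data points with nonzero feature, $f_\star$ is injective. Its inverse there is Borel, by the Lusin–Souslin theorem. Send $0$ to a data point with zero feature, if there is one, and extend by a constant elsewhere. This decoder satisfies $f_\star\circ g\circ f_\star=f_\star$ on the data, so it is a best response. For a Gaussian class the features have law $\mathcal N(0,U_j\Sigma_jU_j^\top)$ and are almost surely nonzero, which gives the last claim. ∎

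## B Proof of Theorem 5

We use the following result.

**Quadratic variance bound** (Letwin, 2026, Theorem 1.2). If $\xi$ is log-concave with mean zero and identity covariance, then for every symmetric matrix $S$,

$$\operatorname{Var}(\xi^\top S\xi)\le8\|S\|_F^2.\tag{4}$$

*Proof of (a).* For Gaussians, the trace of (3) gives $\operatorname{tr}C_h+N\le\operatorname{tr}\Sigma$, that is, $N\le D$.

For the general case, first fix a closed ball $K\subset\mathbb R^d$, a smooth nonexpansive map $h$ on $\mathbb R^d$, and $0<\gamma<1/7$. Let $\mathcal P$ be the set of log-concave probability measures on $K$, with any mean and possibly degenerate covariance. Log-concavity is preserved by weak limits (Borell, 1974), so $\mathcal P$ is weakly compact. On $\mathcal P$ define

$$v=\mathbb E|u-\mathbb Eu|^2,\qquad V=\mathbb E|h-\mathbb Eh|^2,\qquad N=\inf_{\ell\ \rm affine}\mathbb E|h-\ell|^2.$$

Then $N\le V\le v$. The functions $v$ and $V$ are continuous, and $N$ is upper semicontinuous. Suppose, for a contradiction, that

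$$\kappa:=\sup_{\mathcal P,\ v>0}\frac{V+\gamma N}{v}>1.$$

**Step 1: the supremum is attained.** Taylor expansion at the mean gives $N\le c\,\mathbb E|u-\mathbb Eu|^4$, where $c$ depends only on $h$ and $K$. Applying (4) in the affine hull of the support, with $S$ the covariance, gives $\mathbb E|u-\mathbb Eu|^4\le9v^2$. So the ratio is at most $1+9c\gamma v$, and $v$ stays away from zero along a maximizing sequence. By compactness, some $\nu\in\mathcal P$ attains $\kappa$. Since $\kappa>1$, we have $N(\nu)>0$.

The function $\Phi=\kappa v-V-\gamma N$ is nonnegative on $\mathcal P$ and vanishes at $\nu$.

**Step 2: tilt the maximizer.** All expectations are now under $\nu$. Let $\xi_1,\dots,\xi_p$ be centered affine coordinates, with identity covariance, on the affine hull of its support. For small $|t|$, the measure $\nu_{i,t}=(1+t\xi_i)\nu$ lies in $\mathcal P$, because a positive affine function is log-concave.

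A centered vector-valued function $\phi$ has total variance

$$\mathbb E|\phi|^2+t\,\mathbb E[|\phi|^2\xi_i]-t^2|\mathbb E[\phi\xi_i]|^2$$

under $\nu_{i,t}$. Summed over $i$, the $t^2$ coefficients of $v$ and $V$ are therefore $-v$ and $-(V-N)$.

Let $r$ be the residual of $h$ after affine regression under $\nu$, and put $\zeta=(1,\xi)$. The least-squares formula gives

$$N(\nu_{i,t})=\mathbb E[|r|^2(1+t\xi_i)]-\operatorname{tr}(Y_tG_t^{-1}Y_t^\top),$$

where

$$G_t=\mathbb E[\zeta\zeta^\top(1+t\xi_i)]=I+O(t),\qquad Y_t=\mathbb E[r\zeta^\top(1+t\xi_i)]=t\,\big(0,\ \mathbb E[r\,\xi_i\xi^\top]\big).$$

Summed over $i$, the $t^2$ coefficient of $N$ is thus $-\Omega$, where $\Omega=\sum_{i,l}|\mathbb E[r\xi_i\xi_l]|^2$.

**Step 3: conclude.** For each coordinate $r_m$ of $r$, put $S_m=\mathbb E[r_m\xi\xi^\top]$. By (4),

$$\|S_m\|_F^2=\operatorname{Cov}(r_m,\xi^\top S_m\xi)\le(8\,\mathbb Er_m^2)^{1/2}\|S_m\|_F.$$

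Hence $\Omega=\sum_m\|S_m\|_F^2\le8N$.

Each smooth function $t\mapsto\Phi(\nu_{i,t})$ has a minimum at zero, so its $t^2$ coefficient is nonnegative. Summing over $i$ and using $\kappa v=V+\gamma N$ gives

$$0\le-\kappa v+(V-N)+\gamma\Omega\le(7\gamma-1)N<0.$$

This contradiction shows that $\gamma N\le v-V$ on $\mathcal P$. Letting $\gamma\uparrow1/7$ gives $N\le7D$.

A general nonexpansive $h$ extends to $\mathbb R^d$ by Kirszbraun's theorem, and is a uniform limit of its nonexpansive mollifications. For a general $\nu$, condition on growing balls. The first and second moments of $(u,h(u))$ converge, and $D$ and $N$ are continuous in these moments when $\Sigma\succ0$. ∎

*Proof of (b).* Let $P$ be an eigenprojection of $\Sigma$, and put $\tilde h=h-\mathbb E[h\mid(I-P)u]$. Self-consistency gives $AP=\mathbb E[\tilde h\,(P\xi)^\top]$. A nonexpansive map cannot increase conditional total variance. Together with Bessel's inequality, this gives

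$$\|AP\|_F^2\le\mathbb E|\tilde h|^2\le\mathbb E|Pu|^2=\operatorname{tr}(P\Sigma).$$

So $\operatorname{tr}(PT)\ge0$ for every $P$, and hence $\operatorname{tr}(WT)\ge\operatorname{tr}T=D+N$. Now apply (a). ∎

*Proof of (c).* Suppose that $\nu$ has finite third moments and that $S$ is symmetric. Expanding the squares in $\Gamma$ and using $\mathbb E\xi=0$ gives

$$\tfrac12\mathbb E[\Gamma\,\xi^\top S\xi']=-\operatorname{tr}(S\Sigma)+\operatorname{tr}(SA^\top A)=-\operatorname{tr}(ST).\tag{5}$$

Take $\gamma=B^{-2}$ and $S=(1+\gamma)I-W$, so that $0\preceq S\preceq\gamma I$. The weight $1+\gamma+\xi^\top S\xi'$ is then positive. Therefore

$$0\le\tfrac12\mathbb E[\Gamma(1+\gamma+\xi^\top S\xi')]=(1+\gamma)D-\operatorname{tr}(ST)=\operatorname{tr}(WT)-(1+\gamma)N.\qquad∎$$

*Proof of (d).* The lower bounds follow from (b). For the upper bounds, rescale so that $\Sigma=I$.

In the Gaussian case, replace the coordinate $u_1$ by the centered version of $(\sin\omega u_1,\cos\omega u_1)/\omega$. This map is nonexpansive, and the cosine is uncorrelated with $u$. Hence

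$$D=1-\frac{1-e^{-\omega^2}}{\omega^2},\qquad N\ge\frac{(1-e^{-\omega^2})^2}{2\omega^2}.$$

Both right-hand sides equal $\omega^2/2+O(\omega^4)$, so $\gamma(\nu)\le1$.

In the log-concave case, replace $u_1$ by $|u_1|-\mathbb E|u_1|$, so that $D\le1$. After a rotation fixing $u_1$, the best affine approximation of $|u_1|$ involves at most one other coordinate. The marginal on these one or two coordinates is log-concave with identity covariance. Its density is therefore at least a universal constant on the centered ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). On that ball, $|u_1|$ has positive $L^2$ distance from the affine functions. So $N\ge1/c_0$ for a universal $c_0$. ∎

## C Proof of Theorem 6

**Lemma C.1.** Let $\Sigma=\sigma^2I_d$, $\theta>\gamma(\nu)$ and $\kappa=\theta/\sigma^2$. Then some centered nonexpansive map has a covariance $C$ with $\log\det(I+\kappa C)>d\log(1+\theta)$.

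*Proof.* Choose $h$ with $D<\theta N$. For $0\le\eta\le1$, the map $(\sqrt{1-\eta}\,u,\sqrt\eta\,h(u))$ is nonexpansive. Let $C_\eta$ be its covariance. Taking a Schur complement,

$$\log\det(I+\kappa C_\eta)=d\log(1+(1-\eta)\theta)+\log\det\Big(I+\kappa\eta\Big(H+\frac{AA^\top}{1+(1-\eta)\theta}\Big)\Big).$$

Since $d\sigma^2=D+N+\|A\|_F^2$, the derivative at $\eta=0$ is $\kappa(\theta N-D)/(1+\theta)>0$. ∎

*Proof of (a).* Here $\pi_1\alpha=\kappa$. Any centered nonexpansive map with $\operatorname{rank}C_h\le d$ satisfies

$$\pi_1\operatorname{tr}\varphi_{\pi_1}(\alpha C_h)\le\log\det(I+\kappa C_h)\le d\log(1+\theta),$$

by concavity and $\operatorname{tr}C_h\le d\sigma^2$. The map of Lemma C.1 has value

$$\log\det(I+\kappa C)-\pi_1\log\det(I+\kappa C/\pi_1).$$

The second term tends to zero with $\pi_1$. So for $\pi_1<\pi_0$, this value exceeds $d\log(1+\theta)$ by at least some $c>0$.

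Let $m_j$ be the supremum of $\pi_jq_j$ over all feature dimensions. It is finite because $\varphi_\pi(t)\le t$. Placing near-optimal maps in orthogonal subspaces shows that $\max2\mathcal Q\to\sum_jm_j$ as $d_z\to\infty$. By Lemma A.2, any encoder with $\operatorname{rank}C_1\le d$ has $2\mathcal Q\le\sum_jm_j-c$. For large $d_z$, it is not a maximizer. ∎

*Proof of (b).* Apply Lemma A.3 with $\psi(t)=\log(1+t)$ and $\gamma=\alpha\sigma^2$, for which $a=0$. This proves sufficiency. Lemma C.1, with $\kappa=\alpha$, proves necessity. ∎

*Proof of (c).* Let $\pi=\min_j\pi_j$ and $\bar C=\sum_j\pi_jC_j$. Fischer's inequality and monotonicity give $\sum_jR(C_j)\ge R(\sum_jC_j)\ge R(\bar C)$. Hence $\mathcal Q\le(1-\pi)R(\bar C)$. The trace of $\bar C$ is bounded on $\mathcal F$. So, as $\alpha\to\infty$, encoders with singular $\bar C$ satisfy

$$2\mathcal Q\le(1-\pi)(d_z-1)\log\alpha+O(1)$$

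uniformly.

In an infinite class of weight $\pi$, choose $d_z+1$ disjoint balls, and put Lipschitz bump functions on $d_z$ of them. After centering and scaling, these form a nonexpansive map with nonsingular covariance. Send all other classes to zero. This encoder has $2\mathcal Q=(1-\pi)d_z\log\alpha+O(1)$, which is larger for large $\alpha$. ∎

## D Proofs of Theorems 8 and 9

By Lemmas A.1 and A.2, it suffices to prove the classwise claims for every maximizer $f$ of $q_j$ on $\mathcal F_j$. We drop the index $j$, write $C_f=\mathbb E[ff^\top]$, and put $\psi(t)=\varphi_\pi(t)-\beta t$. Thus $q(f)=\operatorname{tr}\psi(\alpha C_f)$.

*Proof of Theorem 8.* Put $v=\operatorname{tr}\Sigma$ and assume $\delta\le1$. Implied constants depend only on the quantities listed in the theorem.

**Step 1: replace $f$ by a function of the chart.** Lift $x\in M$ to

$$\big((1+\delta)u(x),\ \delta\sqrt v\,\mathbf e_x\big)\in\mathbb R^d\oplus\ell^2(M),$$

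where the $\mathbf e_x$ are orthonormal. By Assumption 7, $f$ is a nonexpansive function of the lifted point. Extend it to a nonexpansive map $F$ on the whole Hilbert space. Then $|f(x)-F((1+\delta)u(x),0)|\le\delta\sqrt v$.

Let $h$ be the centered version of $u\mapsto F((1+\delta)u,0)/(1+\delta)$. It is nonexpansive, so $\|h\|_{L^2}\le\sqrt v$. Centering does not increase $L^2$ distances. Therefore

$$\|f-h\circ u\|_{L^2}\le2\delta\sqrt v,\qquad\|C_f-C_h\|_{\rm nuc}\le2\delta\sqrt v\,(\|f\|_{L^2}+\|h\|_{L^2})\le8\delta v.$$

Below, $A$, $T$, $D$ and $N$ refer to $h$.

**Step 2: bound the distortion.** The chart $u$ is feasible, and $\psi$ is 1-Lipschitz. With (2), this gives

$$q(u)\le q(f)\le\operatorname{tr}\psi(\alpha C_h)+8\alpha\delta v\le q(u)-(a-\beta)\alpha D+8\alpha\delta v.$$

Thus $D\le8\delta v/(a-\beta)$, and $N\le D/\gamma=O(\delta)$. Also

$$\mathbb E\big[\rho(x,x')^2-|f(x)-f(x')|^2\big]\le2(1+\delta)^2v+2\delta^2v-2\operatorname{tr}C_f\le24\delta v+2D.$$

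Since $a-\beta<1$, this proves (c).

**Step 3: the rank is at most $d$.** The eigenvalues of $C_f$ after the $d$ largest sum to at most $\|f-A\xi\|_{L^2}^2$. This is at most $(2\delta\sqrt v+\sqrt N)^2=O(\delta)$, which is less than $2\beta/\alpha$ for small $\delta$.

Since $\varphi_\pi(t)\le t^2/2$, the function $\psi$ is negative on $(0,2\beta)$. If any of these eigenvalues were nonzero, projecting $f$ onto its top $d$ eigenvectors would give a feasible map with larger $q$. So they all vanish.

**Step 4: the rank is at least $d$.** For a unit vector $e$, apply (5) with $S=ee^\top$. The Cauchy–Schwarz inequality and $\Gamma\le|u-u'|^2$ give

$$|e^\top Te|^2\le D\cdot\tfrac12\mathbb E\big[|u-u'|^2(e^\top\xi)^2(e^\top\xi')^2\big]\le\frac{D\,\mathbb E|u|^4}{\lambda_{\min}(\Sigma)}=O(\delta).$$

So $A^\top A=\Sigma-T\succeq\frac12\lambda_{\min}(\Sigma)I$ for small $\delta$. The matrix $A_f=\mathbb E[f\xi^\top]$ is within $2\delta\sqrt v$ of $A$ in operator norm, so it also has rank $d$ for small $\delta$. Since $C_f\succeq A_fA_f^\top$, the rank of $C_f$ is at least $d$.

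Finally, $f(M)$ spans the range of $C_f$, because $f$ is continuous and $\mu$ has full support. ∎

*Proof of Theorem 9.* For $0<\beta<s(\pi)$, the function $\psi$ is negative on $(0,t_0)$, where $t_0<t_-$ solves $\varphi_\pi(t_0)/t_0=\beta$. It has a unique global maximizer $t_1>t_-$, which solves $\varphi_\pi'(t_1)=\beta$, and $\psi(t_1)>0$. Both $t_0$ and $t_1$ tend to $t_-$ as $\beta\uparrow s(\pi)$. Choose $\beta$ so that $t_0/t_1>L^2\Lambda/(2\lambda)$, and put $\alpha=t_1/\lambda$.

Any feasible map is an $L$-Lipschitz function of $u$. By (3), its covariance $C=AA^\top+H$ satisfies

$$C+H=AA^\top+2H\preceq L^2\Lambda I.$$

Since $AA^\top$ has rank at most $d$, all eigenvalues of $\alpha C$ after the $d$ largest are at most

$$\alpha\|H\|\le\alpha L^2\Lambda/2<t_0.$$

Hence $q\le d\,\psi(t_1)$, with equality exactly when $C=\lambda P$ for an orthogonal projection $P$ of rank $d$. The feasible map $\sqrt\lambda\,\Sigma^{-1/2}u$ attains equality. This proves (a).

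For a unit vector $e$ in the range of $P$, the bound on $C+H$ gives $e^\top He\le L^2\Lambda-\lambda$. The fraction of variance explained by linear regression is $1-e^\top He/\lambda\ge2-L^2\Lambda/\lambda$. This proves (b). ∎
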